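\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[a4paper,left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bU}{\mathbf U}

\title{Mixing rates and least action for switching between two cellular flows: a parity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixing in the unit square by switching between two cellular flows with distinct frequencies $I$ and $J$. Hu, Lai and Wu proved that, under a common kernel condition, any prescribed degree of mixedness can be reached, and they left the rate and the cost open. We show that their condition holds exactly when $I$ and $J$ are coprime, and that the best rate for a coprime pair is decided by parity. If $I+J$ is odd, suitably biased random amplitudes almost surely give one bounded control that mixes all $H^1$ data exponentially fast in $(H^1)'$. If $I$ and $J$ are both odd, no bounded control has a uniform rate better than $t^{-1}$, and one sign-changing switching control attains $t^{-1}\log^3t$. For a nonnegative, nonconstant $H^1$ datum, the least action needed to reduce the mix-norm by a factor $r\le1/2$ in time $t_f$ is therefore of exact order $\log^2(1/r)/t_f$ in the first case. In the second case it is of order $r^{-2}/t_f$ up to a logarithmic factor, provided that the datum is continuous at the center of the square and differs there from its mean.
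\end{abstract}

\noindent{\bf Keywords.} Fluid mixing, cellular flows, switching control, mixing rate, control cost

\section{Introduction}

This work examines how fast, and at what cost in kinetic energy, two cellular flows can mix a passive scalar in a square container. Molecular diffusion is neglected, so the scalar is only rearranged. A steady planar flow cannot carry material across its streamlines, and alternation between steady flows has been a standard remedy since the work of Aref \cite{Aref}.

Exponential mixing is known for many velocity fields. Those of \cite{ACM,EZ,YZ} are built for the purpose, and not from prescribed smooth flows. Random flows are usually treated through the motion of pairs of particles \cite{DKK,BBP,BCG}. This approach covers alternating shears on the torus \cite{BCG,Cooperman,Zhang}, alternating flows on the sphere \cite{DN}, and a cellular flow on the torus whose cells are displaced by a Brownian motion \cite{NS}. These random models have no walls. A displaced cellular flow, in particular, would cross the boundary of the square.

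On the control side, Hu, Lai and Wu \cite{HLW} introduced a least action problem for cellular flows in the square and proved its feasibility by switching. They name uniform estimates for the mixing rate and the control cost as an open problem. Hu \cite{Hu} extended the switching argument to compact families of data and to general domains, again without a rate or a cost. The computations in \cite{HLZZ} show nearly exponential decay under optimized controls. Our aim is to determine the rate and the cost for every cellular pair covered by the theorem of \cite{HLW}.

\subsection{Motivation from the least action problem}

Let $\Omega=(0,1)^2$, with boundary $\Gamma$ and center $x_*=(\frac12,\frac12)$. The cellular flows are
\begin{equation}\label{cell}
b_k=\nabla^\perp H_k=
\begin{bmatrix}-\sin(k\pi x_1)\cos(k\pi x_2)\\ \cos(k\pi x_1)\sin(k\pi x_2)\end{bmatrix},
\qquad H_k=\frac{\sin(k\pi x_1)\sin(k\pi x_2)}{k\pi}.
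\end{equation}
Given a finite set $\mathcal I$ of positive integers and a locally integrable control $\bu=(u_k)_{k\in\mathcal I}$, the scalar solves
\begin{equation}\label{transport}
\partial_t\theta+v\cdot\nabla\theta=0,\qquad
v=\sum_{k\in\mathcal I}u_k(t)b_k,\qquad\theta(0)=\theta_0 .
\end{equation}
Thus $\theta(t)=\theta_0\circ X_t^{-1}$, where $X_t$ is the area-preserving flow map of $v$. Let $\bar\theta_0$ be the mean of $\theta_0$ and set $q_0=\theta_0-\bar\theta_0$. For $\theta_0\ge0$, $t_f>0$ and $0<r<1$, the least action is
\begin{equation}\label{action}
\mathcal J^*(r,t_f)=\inf\Big\{\frac12\int_0^{t_f}\!\!\int_\Omega\theta|v|^2\,dx\,dt:\
\bu\in L^2(0,t_f),\ \ \|\theta(t_f)-\bar\theta_0\|_\X\le r\|q_0\|_\X\Big\},
\end{equation}
where $\|\cdot\|_\X$ is the mix-norm of Section~\ref{sec:norm}. The problem of \cite{HLW} corresponds to $\mathcal I=\{1,\dots,N\}$.

The main feasibility result \cite[Theorem 2.1]{HLW} concerns two distinct indices $I,J$ for which
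\begin{equation}\label{kernel}
\ker(b_I\cdot\nabla)\cap\ker(b_J\cdot\nabla)=\operatorname{span}\{1\}\quad\text{in }L^2(\Omega).
\end{equation}
It states that, for each $\theta_0\in H^1(\Omega)$, $t_f$ and $r$, some control alternating between $b_I$ and $b_J$ meets the constraint in \eqref{action}. The control depends on $\theta_0$ and $r$. The theorem shows that $\mathcal J^*$ is finite, but does not bound its growth as $r\to0$.

\subsection{Mix-norm and mixing rate}\label{sec:norm}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, on $\Omega$ or on $\Omega^2=\Omega\times\Omega$. As in \cite{HLW}, the mix-norm is the norm of $\X=(H^1(\Omega))'$,
\[
\|f\|_\X=\sup\{(f,\varphi):\|\varphi\|_{H^1}\le1\}.
\]
The \emph{mixing rate} of a control $\bu$ is
\begin{equation}\label{rate}
\gamma_\bu(t)=\sup\Big\{\|q\circ X_t^{-1}\|_\X:\ \|q\|_{H^1}\le1,\ \int_\Omega q\,dx=0\Big\}\le1 .
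\end{equation}
Hence $\|\theta(t)-\bar\theta_0\|_\X\le\gamma_\bu(t)\|q_0\|_{H^1}$ for all $\theta_0\in H^1(\Omega)$ at once.

\subsection{Control design based on two cellular flows}

We prove that \eqref{kernel} is equivalent to $\gcd(I,J)=1$. Coprime pairs then fall into two classes, summarized below for bounded controls, large $t$, small $r$, and a fixed nonnegative, nonconstant datum in $H^1(\Omega)$.
\begin{center}
\begin{tabular}{lll}
\toprule
Coprime pair & Best mixing rate & Order of $t_f\,\mathcal J^*(r,t_f)$\\
\midrule
$I+J$ odd & exponential & $\log^2(1/r)$\\
$I$, $J$ both odd & between $t^{-1}$ and $t^{-1}\log^3t$ & between $r^{-2}$ and $r^{-2}\log^6(1/r)$\\
\bottomrule
\end{tabular}
\end{center}
The lower bound $r^{-2}$ is for data that are continuous at $x_*$ with $\theta_0(x_*)\ne\bar\theta_0$. The source of the dichotomy is the point $x_*$, which is a saddle of $b_k$ for even $k$ and a center for odd $k$.

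The difficulty in the upper bounds is that no control moves the center or the corners, and every edge is invariant. A pair of particles can approach these sets and the diagonal at unrelated scales. We separate the two issues. A local $L^2$ inequality for pairs takes care of the interior, including the diagonal. The walls and the center then require estimates for one particle only.

Several ingredients come from earlier work. The reduction to pairs of particles is that of \cite{DKK,BBP}. The local inequality is in the spirit of the local spectral gap of \cite{BIS}. We obtain it from microlocal defect measures \cite{Gerard,Tartar} and from the absence of an invariant measure on directions, which is Furstenberg's criterion \cite{Furstenberg}. The closest results known to us are those of \cite{BFP,DD}, where pseudodifferential operators turn expansion of covectors into decay of high frequencies on closed manifolds. Combining a local inequality with a Lyapunov function follows \cite{BaCaGu}, and Lyapunov functions at common fixed points appear in \cite{Cooperman,Zhang}. On the edges we use the relative entropy argument of Baxendale \cite{Baxendale}; see also \cite{Crauel}. For two odd frequencies, we empty the neighborhood of $x_*$ by the classical instability at a resonance of order four \cite[Appendix 7]{Arnold}.

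\subsection{Organization}

Section~\ref{sec:rates} states the results on mixing rates and proves the lower bounds. Section~\ref{sec:cost} deduces the order of the least action, and Section~\ref{sec:conclusion} lists what remains open. The Appendix contains the proofs of the kernel criterion and of the two upper bounds.

The letters $c$ and $C$ stand for positive constants that may change from line to line and may depend on the frequencies.

\section{Mixing rates of switching controls}\label{sec:rates}

Throughout, $I$ and $J$ are distinct positive integers. A rate is meaningful only under a bound on the amplitudes, which leads to the following class.

\begin{definition}
A \emph{switching control} is a function $\bu=(u_I,u_J)\colon[0,\infty)\to[-1,1]^2$ that is piecewise constant, has finitely many jumps in bounded intervals, and satisfies $u_Iu_J=0$.
\end{definition}

We first identify the pairs to which the theorem of \cite{HLW} applies. The pair $(1,2)$ was verified there.

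\begin{proposition}[The common kernel condition]\label{prop:kernel}
Condition \eqref{kernel} holds if and only if $\gcd(I,J)=1$.
\end{proposition}

The proof is in Appendix~\ref{app:geometry}. Next we give limits that no control can beat, whether or not it switches. Set
\[
\ell(t)=\int_0^t\sum_{k\in\mathcal I}|u_k(s)|\,ds .
\]
For an integer $m\ge0$, we say that $\theta_0$ satisfies (H$_m$) if there is a nonzero homogeneous polynomial $Q$ of degree $m$ with
\begin{equation}\tag{H$_m$}
q_0(x_*+y)=Q(y)+o(|y|^m)\quad\text{as }y\to0 .
\end{equation}
Condition (H$_0$) says that $\theta_0$ is continuous at $x_*$ and $\theta_0(x_*)\ne\bar\theta_0$. Every nonconstant real-analytic datum satisfies (H$_m$) for some $m$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $\theta_0\in L^2(\Omega)$ and let $\bu$ be any locally integrable control in \eqref{transport}.
\begin{enumerate}
\item[(i)] For all $s,t\ge0$, with $C=\pi\max\mathcal I$,
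\[
\|\theta(t)-\bar\theta_0\|_\X\ge e^{-C|\ell(t)-\ell(s)|}\,\|\theta(s)-\bar\theta_0\|_\X .
\]
\item[(ii)] If all indices in $\mathcal I$ are odd and $\theta_0$ satisfies {\rm(H$_m$)}, then
\[
\|\theta(t)-\bar\theta_0\|_\X\ge c\,(1+\ell(t))^{-1-m/2},
\]
where $c>0$ depends only on $\theta_0$ and $\mathcal I$.
\end{enumerate}
\end{proposition}

\begin{proof}
The symmetric part of $Db_k$ is
\begin{equation}\label{strain}
k\pi\cos(k\pi x_1)\cos(k\pi x_2)\operatorname{diag}(-1,1).
\end{equation}
Therefore the area-preserving map $Y=X_s\circ X_t^{-1}$ satisfies $|DY|\le e^{C|\ell(t)-\ell(s)|}$. Since $(\theta(s)-\bar\theta_0,\varphi)=(\theta(t)-\bar\theta_0,\varphi\circ Y)$, we obtain (i), which is the usual bound for Lipschitz flows.

For (ii), put $y=x-x_*$. When $k$ is odd,
\begin{equation}\label{oddfield}
b_k=\big(\cos(k\pi y_1)\sin(k\pi y_2),\,-\sin(k\pi y_1)\cos(k\pi y_2)\big)=k\pi(y_2,-y_1)+O(|y|^3).
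\end{equation}
Hence $|b_k\cdot\nabla|y|^{-2}|\le C_1$ for $y\ne0$ and $k\in\mathcal I$, and \eqref{strain} is $O(|y|^2)$. Fix $t$ and let $\rho=\varepsilon(1+\ell(t))^{-1/2}$, where $0<\varepsilon<1/2$ and $\varepsilon^{-2}\ge C_1+1$. A trajectory starting in $B(x_*,\rho)$ satisfies $|y|^2\le(1+\ell(t))^{-1}$ up to time $t$. The time integral of the strain along it is bounded, so $|(DX_t)^{-1}|\le C$ on $B(x_*,\rho)$.

Choose $\varphi_0\in C_c^\infty(B(0,1))$ with $\int Q\varphi_0=1$ and let $\varphi=\varphi_0(y/\rho)$. Then $\|\varphi\circ X_t^{-1}\|_{H^1}\le C$. If $\varepsilon$ is small enough, depending on $\theta_0$, we also have
\[
(\theta(t)-\bar\theta_0,\varphi\circ X_t^{-1})=(q_0,\varphi)\ge\tfrac12\rho^{m+2}.
\]
This proves (ii).
\end{proof}

By (i), a bounded control mixes at most exponentially fast. Our first main result shows that this speed is reached by every coprime pair of opposite parity.

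\begin{theorem}[Exponential mixing]\label{thm:exp}
Let $I$ be odd, $J$ even and $\gcd(I,J)=1$. Let $\sigma_n,\tau_n$, $n\ge1$, be independent random variables, the $\sigma_n$ uniform on one nondegenerate subinterval of $[-1,1]$ and the $\tau_n$ uniform on a second one. Assume that their means satisfy
\begin{equation}\label{bias}
J|\bar\tau|>I|\bar\sigma| .
\end{equation}
Let $\bu$ be the switching control with $v=\sigma_nb_I$ on $[2n-2,2n-1)$ and $v=\tau_nb_J$ on $[2n-1,2n)$. Then there are a deterministic $\lambda>0$ and a random variable $\mathcal D$ with $\E\mathcal D^2<\infty$ such that, almost surely,
\[
\|\theta(t)-\bar\theta_0\|_\X\le\mathcal De^{-\lambda t}\|\theta_0-\bar\theta_0\|_{H^1}
\quad\text{for all }t\ge0\text{ and all }\theta_0\in H^1(\Omega).
\]
\end{theorem}

Condition \eqref{bias} can always be met with nonnegative amplitudes. For $(I,J)=(1,2)$ one may take both intervals to be $[0,1]$. Our second main result treats the remaining coprime pairs.

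\begin{theorem}[Algebraic mixing]\label{thm:alg}
Let $I\ne J$ be odd and coprime. There is a switching control $\bu$, with amplitudes of both signs, such that
\[
\gamma_\bu(t)\le C\,\frac{\log^3(2+t)}{1+t},\qquad t\ge0 .
\]
Conversely, every control with $|u_I|,|u_J|\le1$ satisfies $\gamma_\bu(t)\ge c/(1+t)$ for all $t\ge0$.
\end{theorem}

Theorems~\ref{thm:exp} and \ref{thm:alg} are proved in Appendices~\ref{app:exp} and \ref{app:alg}. With Proposition~\ref{prop:kernel} and a rescaling of time, they recover \cite[Theorem 2.1]{HLW}, using one control for all data and all mixing levels.

\begin{remark}[On the bias condition]
The conclusion of Theorem~\ref{thm:exp} is false if $J|\bar\tau|=I|\bar\sigma|$, and in particular for amplitudes of mean zero. Indeed, the displacement $y$ of a particle from a corner satisfies
\[
\dot y_i=\big((-1)^ia(t)+O(|y|^2)\big)y_i,\qquad a=\pi(Ju_J\pm Iu_I),
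\]
with the plus sign at $(0,0)$ and the minus sign at $(1,0)$. At one of these corners, the law of large numbers gives $A(t):=\max_{s\le t}|\int_0^sa|=o(t)$ almost surely. Let $\rho=\varepsilon(1+t)^{-1/2}e^{-2A(t)}$ with $\varepsilon$ small. By a continuity argument, a particle with $|y(t)|\le\rho$ has $|y(s)|\le2\varepsilon(1+t)^{-1/2}$ for all $s\le t$. If $q_0=1$ near that corner, then $\theta(t)-\bar\theta_0=1$ on a quarter disc of radius $\rho$. A test function at that scale gives $\|\theta(t)-\bar\theta_0\|_\X\ge c\rho^2=e^{-o(t)}$.
\end{remark}

\section{The order of the least action}\label{sec:cost}

We now return to \eqref{action}. The infimum runs over all square integrable controls, so several flows may act at the same time.

\begin{theorem}[Cost of mixing]\label{thm:cost}
Let $\theta_0\in H^1(\Omega)$ be nonnegative and nonconstant. The following bounds hold for all $t_f>0$ and $0<r\le1/2$, with constants that depend only on $\theta_0$ and $\mathcal I$.
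\begin{enumerate}
\item[(i)] If $\mathcal I$ contains two coprime indices of opposite parity, as it does when $\mathcal I=\{1,\dots,N\}$ with $N\ge2$, then
\[
\frac c{t_f}\log^2\frac1r\le\mathcal J^*(r,t_f)\le\frac C{t_f}\log^2\frac1r .
\]
\item[(ii)] If all indices in $\mathcal I$ are odd and two distinct ones are coprime, then
\[
\mathcal J^*(r,t_f)\le\frac C{t_f}\,r^{-2}\log^6\frac1r .
\]
If in addition $\theta_0$ satisfies {\rm(H$_m$)}, then $\mathcal J^*(r,t_f)\ge c\,t_f^{-1}r^{-4/(m+2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix one switching control $\bu$ given by Theorem~\ref{thm:exp} or Theorem~\ref{thm:alg}, and choose $T$ with $\gamma_\bu(T)\|q_0\|_{H^1}\le r\|q_0\|_\X$. We may take $T=C\log(1/r)$ in case (i) and $T=Cr^{-1}\log^3(1/r)$ in case (ii). The control $(T/t_f)\bu(Tt/t_f)$ is then feasible. Since $|b_k|\le1$ and one flow acts at a time, its action is at most $\bar\theta_0T^2/(2t_f)$. This gives the upper bounds.

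For the lower bounds we use the coercivity argument of \cite[Theorem 3.1]{HLW}. Choose $\delta>0$ with $|\{\theta_0\ge\delta\}|>0$; this area is conserved. For a unit vector $(a_k)$, the field $\sum a_kb_k$ is analytic and not identically zero, so its zero set is null. By compactness of the unit sphere, there is $\varepsilon>0$ such that $|\{|\sum a_kb_k|\le\varepsilon\}|\le\frac12|\{\theta_0\ge\delta\}|$ for all unit vectors. Consequently
\[
\frac12\int_0^{t_f}\!\!\int_\Omega\theta|v|^2\,dx\,dt\ge c\int_0^{t_f}|\bu|^2\,dt\ge\frac{c\,\ell(t_f)^2}{t_f}.
\]
For a feasible control, Proposition~\ref{prop:lower}(i) gives $\ell(t_f)\ge c\log(1/r)$, which proves (i). As $r\le1/2$, it also gives $\ell(t_f)\ge c(1+\ell(t_f))$. In case (ii), Proposition~\ref{prop:lower}(ii) yields $1+\ell(t_f)\ge cr^{-2/(m+2)}$, and the proof is complete.
\end{proof}

\begin{remark}
The experiments in \cite{HLW} use the pairs $(1,2)$, $(1,3)$ and $(1,4)$ at the level $r=0.3$, with two data that satisfy (H$_1$). As $r\to0$ with $t_f$ fixed, the least action for these data grows like $\log^2(1/r)$ for $(1,2)$ and $(1,4)$, but at least like $r^{-4/3}$ for $(1,3)$.
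\end{remark}

\section{Conclusion}\label{sec:conclusion}

The performance of two cellular flows in the square is governed by the arithmetic of their frequencies. Coprimality is the condition for mixing all data. A coprime pair mixes exponentially, with least action of order $\log^2(1/r)/t_f$, when one frequency is even. When both are odd, the nearly rigid rotation around the center limits the uniform rate to $t^{-1}$, and this exponent is attained.

Three questions are not settled here. The constant $\lambda$ comes from a compactness argument and is not explicit. We do not know whether the logarithmic factors in the odd case are needed. Finally, the exponents in Theorem~\ref{thm:cost}(ii) match only for $m=0$.

\section{Appendix}

Let $\Phi_k^s$ be the flow of $b_k$. It is real-analytic in $(s,x)$, preserves area and each edge of the square, and fixes $x_*$ and the corners. A \emph{word} is a composition $g=\Phi_{k_n}^{s_n}\cdots\Phi_{k_1}^{s_1}$ with $k_j\in\{I,J\}$, and its \emph{length} is $|g|=\sum|s_j|$. A switching control produces $g$ in time $|g|$. We set
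\[
U_gf=f\circ g^{-1},\qquad(\bU_gF)(x,y)=F(g^{-1}x,g^{-1}y).
\]
These operators are unitary on $L^2(\Omega)$ and $L^2(\Omega^2)$, and $\bU_g=U_g\otimes U_g$.

\subsection{Streamlines and the common kernel condition}\label{app:geometry}

The grid $\{H_k=0\}$ consists of saddles of $b_k$ and of orbits joining them. In a cell with center $p$, use $y=k\pi(x-p)$. The orbits other than $p$ are then the closed curves $\cos y_1\cos y_2=a$, $0<a<1$. Along them $\dot y_1^2=(k\pi)^2(1-a^2-\sin^2y_1)$, so the period is
\[
T_k(a)=\frac4{k\pi}\int_0^{\pi/2}\frac{d\phi}{\sqrt{1-(1-a^2)\sin^2\phi}},\qquad T_k'(a)<0 .
\]
On the punctured cell there are smooth coordinates $(\vartheta,a)\in(\R/\mathbb Z)\times(0,1)$ in which
\begin{equation}\label{twist}
\Phi_k^s(\vartheta,a)=(\vartheta+s/T_k(a),\,a).
\end{equation}
Let $P_k$ be the orthogonal projection onto $\ker(b_k\cdot\nabla)$, the space of functions invariant under the flow of $b_k$. Fourier expansion in $\vartheta$ and the Riemann--Lebesgue lemma give
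\begin{equation}\label{weaklimit}
U_{\Phi_k^s}f\rightharpoonup P_kf\quad\text{as }s\to\infty,\qquad f\in L^2(\Omega);
\end{equation}
see also \cite[Lemma 7.2]{HLW}. Define the open set $\mathcal O=\{x\in\Omega:\det(b_I,b_J)(x)\ne0\}$.

\begin{lemma}\label{lem:geometry}
Let $\gcd(I,J)=1$. The common zeros of $b_I$ and $b_J$ in $\overline\Omega$ are $x_*$ and the corners. For every $x\in\Omega\setminus\{x_*\}$ there are $k\in\{I,J\}$ and $s\in\R$ with $\Phi_k^s(x)\in\mathcal O$.
\end{lemma}

\begin{proof}
We have $b_k(x)=0$ exactly when the entries of $2kx$ are integers of equal parity. At a common zero, B\'ezout's identity gives $2x\in\mathbb Z^2$. The entries of $2x$ have equal parity because one of $I,J$ is odd. This proves the first claim.

Let $x\in\Omega\setminus\{x_*\}$, and write $\{k,l\}=\{I,J\}$ with $b_k(x)\ne0$. Suppose that the $b_k$-orbit $\mathcal C$ of $x$ misses $\mathcal O$. Since $|\det(b_k,b_l)|=|b_k\cdot\nabla H_l|$, the function $H_l$ is constant on $\mathcal C$.

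If $\mathcal C$ is a segment of a line $x_i=j/k$ with $0<j<k$, this forces $\sin(l\pi j/k)=0$, contrary to coprimality. Hence $\mathcal C$ is a smooth closed curve. It cannot lie in the grid $\{H_l=0\}$, so it is also a closed orbit of $b_l$. A closed orbit is symmetric about the center of its cell, and a compact set has at most one center of symmetry. The two cells therefore have the same center $p$. The rightmost point of $\mathcal C$ is $p+(\alpha,0)$, where $k\pi\alpha$ and $l\pi\alpha$ belong to $(0,\pi/2)$. The curvature of $\mathcal C$ there equals both $k\pi\cot(k\pi\alpha)$ and $l\pi\cot(l\pi\alpha)$. This is impossible, because $t\cot t$ is strictly decreasing on $(0,\pi/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
If $d=\gcd(I,J)>1$, both flows preserve the square $(0,1/d)^2$, and its indicator function violates \eqref{kernel}. Let $d=1$ and let $f$ lie in both kernels. Then $\nabla f=0$ in $\mathcal O$ in the sense of distributions. By invariance and Lemma~\ref{lem:geometry}, $f$ is locally constant on the connected set $\Omega\setminus\{x_*\}$. Thus $f$ is constant.
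\end{proof}

\subsection{A local inequality for pairs of particles}\label{app:local}

From now on $\gcd(I,J)=1$, and
\[
M=\Omega\ \text{ if $I+J$ is odd},\qquad M=\Omega\setminus\{x_*\}\ \text{ if $I$ and $J$ are odd}.
\]
A word $g$ acts on unit covectors $(x,\xi)\in M\times\mathbb S^1$ by
\[
\hat g(x,\xi)=\Big(gx,\ \frac{Dg(x)^{-T}\xi}{|Dg(x)^{-T}\xi|}\Big).
\]

\begin{lemma}\label{lem:nomeasure}
A finite nonnegative Borel measure $\mu$ on $M\times\mathbb S^1$ that is invariant under every $\hat g$ is zero.
\end{lemma}

\begin{proof}
For $k\in\{I,J\}$ let $\Theta_k(x,\xi)=|\xi\cdot b_k(x)|$. We claim that $\Theta_k\circ\hat\Phi_k^s\to0$ pointwise as $s\to\infty$. If $x$ is on the grid or is the center of a cell, then $b_k(\Phi_k^sx)\to0$ and the claim holds. Otherwise we use $D\Phi_k^s(x)b_k(x)=b_k(\Phi_k^sx)$, which gives
\[
\Theta_k(\hat\Phi_k^s(x,\xi))=\frac{\Theta_k(x,\xi)}{|D\Phi_k^s(x)^{-T}\xi|}.
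\]
In the coordinates \eqref{twist}, the covector $(\xi_\vartheta,\xi_a)$ is sent to $(\xi_\vartheta,\ \xi_a-s(1/T_k)'(a)\xi_\vartheta)$, and $\Theta_k=|\xi_\vartheta|/T_k(a)$. Either the numerator vanishes or the denominator tends to infinity. This proves the claim.

Invariance and dominated convergence now give $\int\Theta_k\,d\mu=0$. Thus $\xi$ is orthogonal to both $b_I(x)$ and $b_J(x)$ almost everywhere, and $\mu(\mathcal O\times\mathbb S^1)=0$. By invariance and Lemma~\ref{lem:geometry}, $\mu$ has no mass over $\Omega\setminus\{x_*\}$.

It remains to consider the fiber over $x_*$ when $I+J$ is odd. For the odd index, $D\Phi_k^s(x_*)$ runs through all rotations, so $\mu$ is a multiple of arc length. For the even index, $D\Phi_k^s(x_*)=\operatorname{diag}(e^{-k\pi s},e^{k\pi s})$, whose action does not preserve arc length. Hence $\mu=0$.
\end{proof}

Let $\sigma$ and $\tau$ be independent and uniform on nondegenerate bounded intervals. Define
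\begin{equation}\label{P}
\mathcal P=\E\,\bU_{\Phi_J^\tau\Phi_I^\sigma},\qquad
\mathcal E(F)=\|F\|^2-\|\mathcal PF\|^2\ge0 .
\end{equation}
The operator $\mathcal P$ is a contraction on $L^2(\Omega^2)$ and preserves the mean.

We recall two facts. Call $B$ a \emph{test operator} on an open set $O\subset\R^d$ if it is a classical pseudodifferential operator of order zero whose kernel has compact support in $O\times O$. Test operators are bounded on $L^2(O)$, and every $a\in C_c^\infty(O\times\mathbb S^{d-1})$ is the principal symbol of one.
\begin{enumerate}
\item[(M1)] If $F_n\rightharpoonup0$ in $L^2(O)$, there are a subsequence and a nonnegative Radon measure $\mu$ on $O\times\mathbb S^{d-1}$ such that $(BF_n,F_n)\to\int a\,d\mu$ for every test operator $B$ with principal symbol $a$ \cite[Theorem 1]{Gerard}.
\item[(M2)] If $\Psi$ is a smooth diffeomorphism of $O$ and $UF=F\circ\Psi^{-1}$, then $U^{-1}BU$ is a test operator with principal symbol $a(\Psi(z),D\Psi(z)^{-T}\zeta)$, where $a$ is extended to be homogeneous of degree zero in $\zeta$ \cite[Theorem 18.1.17]{Hormander}.
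\end{enumerate}

\begin{lemma}\label{lem:local}
For every compact $K\subset M$ and $\varepsilon>0$ there is $C$ such that
\[
\|F\|^2_{L^2(K\times K)}\le\varepsilon\|F\|^2+C\,\mathcal E(F)
\]
for all $F\in L^2(\Omega^2)$ of mean zero.
\end{lemma}

\begin{proof}
Otherwise there are $F_n$ of mean zero with $\|F_n\|=1$, $\|F_n\|^2_{L^2(K\times K)}\ge\varepsilon$ and $\mathcal E(F_n)\to0$.

We first show that
\begin{equation}\label{almostinv}
\|\bU_gF_n-F_n\|\to0\quad\text{for every word }g .
\end{equation}
Write $\mathcal P=\mathcal P_J\mathcal P_I$, where $\mathcal P_I=\E\bU_{\Phi_I^\sigma}$ and $\mathcal P_J=\E\bU_{\Phi_J^\tau}$. Then $\|\mathcal P_IF_n\|\to1$. By Stone's theorem, $\bU_{\Phi_I^s}=e^{isA}$ with $A$ self-adjoint, and $\mathcal P_I=\phi(A)$, where $\phi$ is the characteristic function of $\sigma$. We have $\sup_{|t|\ge\delta}|\phi(t)|<1$ for each $\delta>0$, so the spectral measures of the $F_n$ concentrate at zero. It follows that $\bU_{\Phi_I^s}F_n-F_n\to0$ for every $s$, and that $\mathcal P_IF_n-F_n\to0$. Hence $\|\mathcal P_JF_n\|\to1$, and the same argument applies to $J$. The triangle inequality gives \eqref{almostinv}.

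Any weak limit point $F$ of $(F_n)$ is thus invariant under all $\bU_g$. By \eqref{weaklimit}, applied first to tensor products and then by density, $\bU_{\Phi_k^s}F\rightharpoonup(P_k\otimes P_k)F$. So $F=(P_k\otimes P_k)F$ for $k=I,J$. For each $\varphi\in L^2(\Omega)$, the function $\int F(\cdot,y)\varphi(y)\,dy$ then lies in both kernels, and is constant by Proposition~\ref{prop:kernel}. Therefore $F$ does not depend on $x$, and likewise not on $y$. Its mean is zero, so $F_n\rightharpoonup0$.

Apply (M1) on $O=M\times M$. Multiplication by cutoff functions shows that the total mass of $\mu$ lies in $[\varepsilon,1]$. By \eqref{almostinv},
\[
(\bU_g^{-1}B\bU_gF_n,F_n)-(BF_n,F_n)\to0 .
\]
Hence, by (M2), $\mu$ is invariant under
\[
(x,y,\xi,\eta)\mapsto\big(gx,\,gy,\,Dg(x)^{-T}\xi,\,Dg(y)^{-T}\eta\big)
\]
followed by normalization of the covector. The invariant sets $\{\xi\ne0\}$ and $\{\eta\ne0\}$ cover $O\times\mathbb S^3$, so one of them, say the first, has positive mass. Restrict $\mu$ to it and push forward by $(x,y,\xi,\eta)\mapsto(x,\xi/|\xi|)$. The result is a nonzero finite invariant measure on $M\times\mathbb S^1$, which contradicts Lemma~\ref{lem:nomeasure}.
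\end{proof}

The next lemma converts estimates for pairs into estimates that are uniform in the datum. Let $e_j$, $j\in\{0,1,\dots\}^2$, be the orthonormal cosine basis of $L^2(\Omega)$, and let $\mu_j=1+\pi^2|j|^2$. Set
\[
\mathcal G=\sum_{j\ne0}\mu_j^{-1}e_j\otimes e_j .
\]
This function has mean zero. Since $|e_j|\le2$, for almost every $x$ we have
\begin{equation}\label{G}
\int_\Omega\mathcal G(x,y)^2\,dy\le4\sum_j\mu_j^{-2}<\infty .
\end{equation}
For an operator $T$ on $L^2(\Omega)$, let $|T|_*$ be the supremum of $\|Tq\|_\X$ over $q$ of mean zero with $\|q\|_{H^1}\le1$. In particular $\gamma_\bu(t)=|U_{X_t}|_*$.

\begin{lemma}\label{lem:HS}
If a bounded real operator $T$ on $L^2(\Omega)$ maps the functions of mean zero into themselves, then $|T|_*^2\le((T\otimes T)\mathcal G,\mathcal G)$.
\end{lemma}

\begin{proof}
We have $\|f\|_{H^1}^2=\sum\mu_j(f,e_j)^2$ and $\|f\|_\X^2=\sum\mu_j^{-1}(f,e_j)^2$. The right-hand side of the claim is $\sum_{i,j\ne0}\mu_i^{-1}\mu_j^{-1}(Te_j,e_i)^2$. This is the squared Hilbert--Schmidt norm of $T$ from the mean-zero subspace of $H^1(\Omega)$ to $\X$.
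\end{proof}

\subsection{Exponential mixing for frequencies of opposite parity}\label{app:exp}

Assume the hypotheses of Theorem~\ref{thm:exp}. Put $g_n=\Phi_J^{\tau_n}\Phi_I^{\sigma_n}$ and $G_n=g_n\cdots g_1=X_{2n}$. Here $M=\Omega$, so it remains to show that the walls repel particles on average.

\begin{lemma}\label{lem:lyapunov}
There are $n_0\ge1$, $0<\kappa<1$ and a continuous integrable function $V\colon\Omega\to[1,\infty)$, tending to infinity at $\Gamma$, such that
\[
\E V(G_{n_0}x)\le\kappa V(x)+C,\qquad x\in\Omega .
\]
\end{lemma}

\begin{proof}
Exchanging $x_1$ and $x_2$ conjugates each $b_k$ to $-b_k$, so we may assume $\bar\tau>0$. Let
\[
\psi(x)=-\log\sin(\pi x_1)-2\log\sin(\pi x_2),\qquad\chi(g,x)=\psi(gx)-\psi(x).
\]
The function
\[
b_k\cdot\nabla\psi=\pi\cot(\pi x_1)\sin(k\pi x_1)\cos(k\pi x_2)-2\pi\cot(\pi x_2)\sin(k\pi x_2)\cos(k\pi x_1)
\]
extends smoothly to $\overline\Omega$. Hence $\chi(g,\cdot)$ extends continuously to $\overline\Omega$, with $|\chi(g,x)|\le C|g|$ and $\chi(g'g,x)=\chi(g',gx)+\chi(g,x)$. Let $\bar\chi(x)=\E\chi(g_1,x)$, a continuous function. We claim that
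\begin{equation}\label{negative}
\int_\Gamma\bar\chi\,d\nu<0
\end{equation}
for every stationary probability measure $\nu$ of the Markov chain $G_nx$ on $\Gamma$. The corners and the open edges are invariant, so we may assume that $\nu$ is carried by one of them.

\emph{Corners.} At a corner, $b_k\cdot\nabla\psi=-k\pi\cos(k\pi x_1)\cos(k\pi x_2)$. Since $J$ is even, $\bar\chi=-\pi(J\bar\tau\pm I\bar\sigma)$ there. This is negative by \eqref{bias}.

\emph{Edges.} We use an elementary fact: if real random variables $A$ and $B$ have the same law and $(A-B)^+$ is integrable, then $A-B$ is integrable with mean zero. To see this, truncate $A$ and $B$ at $\pm n$. The positive and negative parts of the difference of the truncations have equal means, and they increase to $(A-B)^\pm$.

Identify the edge with $(0,1)$. Let $f$ be the restriction of $g_1$ to it, and let $Y$ have law $\nu$ and be independent of $f$. Then $f(Y)$ also has law $\nu$. Because $\det Dg_1=1$, the distance to the edge is multiplied to first order by $1/f'$. Therefore
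\[
\chi(g_1,Y)=\alpha_1\big(\log\sin(\pi Y)-\log\sin(\pi f(Y))\big)+\alpha_2\log f'(Y),
\qquad\{\alpha_1,\alpha_2\}=\{1,2\}.
\]
The first term is bounded, and has mean zero by the fact above. We must show that $\E\log f'(Y)<0$.

By Lemma~\ref{lem:geometry}, the analytic map $(\sigma,\tau)\mapsto\Phi_J^\tau\Phi_I^\sigma(y)$ is nonconstant for each $y$ in the open edge. So the law of $f(y)$ is absolutely continuous, and by stationarity $\nu$ has a density $\varrho$. The random variable
\[
R=\frac{\varrho(f(Y))f'(Y)}{\varrho(Y)}
\]
is almost surely positive and finite, and a change of variables gives $\E R\le1$. The fact applies to $\log\varrho(f(Y))$ and $\log\varrho(Y)$, since their difference is at most $R+C$. Hence
\[
\E\log f'(Y)=\E\log R\le\E R-1\le0 .
\]
If $\E\log f'(Y)=0$, then $R=1$ almost surely. In that case $\Phi_J^\tau\Phi_I^\sigma$ preserves $\nu$ for almost all $(\sigma,\tau)$ in the rectangle of amplitudes, and by continuity for all of them. Comparing two values of $\tau$ shows that the flow of $b_J$ preserves $\nu$. Every orbit of this flow on the edge tends to a zero of $b_J$, so $\int|b_J|\,d\nu=0$. This contradicts absolute continuity and proves \eqref{negative}.

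\emph{Construction of $V$.} There is $n_0$ with $\E\chi(G_{n_0},x)<0$ for all $x\in\Gamma$. If not, choose $x_n\in\Gamma$ with $\E\chi(G_n,x_n)\ge0$, and let $\nu_n$ be the average of the laws of $G_jx_n$ over $0\le j<n$. Then $\int\bar\chi\,d\nu_n\ge0$. A weak limit point of $(\nu_n)$ is stationary and contradicts \eqref{negative}.

By continuity and compactness, $\E\chi(G_{n_0},x)\le-c$ in a neighborhood of $\Gamma$. Since $\chi(G_{n_0},x)$ is bounded, for small $\beta\in(0,1/2)$ we have in this neighborhood
\[
\E e^{\beta\chi(G_{n_0},x)}\le1-c\beta+C\beta^2=:\kappa<1 .
\]
Set $V=e^{\beta\psi}$, which is integrable because $2\beta<1$. Near $\Gamma$ we have $\E V(G_{n_0}x)\le\kappa V(x)$, and elsewhere $\E V(G_{n_0}x)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Define $\mathcal P$ and $\mathcal E$ by \eqref{P} with the laws of $\sigma_1$ and $\tau_1$. Set
\[
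\|F\|_V^2=\iint F(x,y)^2\,(V(x)+V(y))\,dx\,dy ,
\]
and let $F$ have mean zero and $\|F\|_V<\infty$. Since $\mathcal P^{n_0}=\E\bU_{G_{n_0}}$, Jensen's inequality, area preservation and Lemma~\ref{lem:lyapunov} give
\begin{equation}\label{drift}
\|\mathcal P^{n_0}F\|_V^2\le\kappa\|F\|_V^2+C_1\|F\|^2 .
\end{equation}
The set $K=\{V\le1/\varepsilon\}$ is compact in $\Omega$, and $\|F\|^2\le\varepsilon\|F\|_V^2+\|F\|^2_{L^2(K\times K)}$. Lemma~\ref{lem:local} with $\varepsilon$ small therefore yields a constant $C_2\ge1$ with
\begin{equation}\label{hardy}
(C_1+1)\|F\|^2\le\frac{1-\kappa}2\|F\|_V^2+C_2\,\mathcal E(F).
\end{equation}
Let $\mathcal N(F)=\|F\|_V^2+C_2\|F\|^2$. From \eqref{drift}, \eqref{hardy} and $\|\mathcal P^{n_0}F\|^2\le\|F\|^2-\mathcal E(F)$ we obtain
\[
\mathcal N(\mathcal P^{n_0}F)\le\frac{1+\kappa}2\|F\|_V^2+(C_2-1)\|F\|^2\le\kappa_1\,\mathcal N(F),
\]
where $\kappa_1=\max\{\frac{1+\kappa}2,1-C_2^{-1}\}<1$.

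By \eqref{G}, the symmetry of $\mathcal G$ and the integrability of $V$, we have $\mathcal N(\mathcal G)<\infty$. Lemma~\ref{lem:HS} now gives
\[
\E\gamma_\bu(2n_0n)^2\le(\mathcal P^{n_0n}\mathcal G,\mathcal G)\le C\kappa_1^{n/2}.
\]
For small $\lambda>0$, the sum $S=\sum_{n\ge0}e^{4\lambda n_0n}\gamma_\bu(2n_0n)^2$ thus has finite expectation. By Proposition~\ref{prop:lower}(i), $\gamma_\bu(t)\le C\gamma_\bu(2n_0n)$ whenever $|t-2n_0n|\le2n_0$. Hence $\gamma_\bu(t)\le CS^{1/2}e^{-\lambda t}$ for all $t\ge0$.
\end{proof}

\subsection{Algebraic mixing for two odd frequencies}\label{app:alg}

Let $I<J$ be odd and coprime, so that $J\ge3$ and $M=\Omega\setminus\{x_*\}$. We measure how deeply a particle is trapped by
\[
\Lambda(x)=|x-x_*|^{-2}-\log\big(\sin(\pi x_1)\sin(\pi x_2)\big)\ge2,
\qquad\Omega_L=\{x\in M:\Lambda(x)\le L\}.
\]
By \eqref{cell} and \eqref{oddfield}, $b_I\cdot\nabla\Lambda$ and $b_J\cdot\nabla\Lambda$ are bounded on $M$. The logarithmic term in $\Lambda$ is integrable. Hence
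\begin{equation}\label{depth}
|\Lambda(gx)-\Lambda(x)|\le C|g|,\qquad|\Omega\setminus\Omega_L|\le C/L .
\end{equation}
We shall construct a random word of length $O(L)$ that is likely to carry any given point of $\Omega_L$ into a fixed compact set.

For a random point $Y$ of $\Omega$, let $d(Y)=\sup_A(\Prob(Y\in A)-|A|)$ be the total variation distance from its law to the area measure. This quantity is convex in the law. It does not increase when an independent random word is applied to $Y$.

\begin{definition}
A set $R\subset M$ is \emph{dispersible} if there are $C,\beta>0$ with the following property. For every $L\ge1$ there is a random word $w$, with $|w|\le CL$, such that $d(wx)\le1-\beta$ for all $x\in R\cap\Omega_L$.
\end{definition}

A finite union of dispersible sets is dispersible, as one sees by choosing one of the corresponding words at random. By \eqref{depth}, the preimage of a dispersible set under a fixed word is dispersible.

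\begin{lemma}\label{lem:criterion}
Let $g_s$ be a word whose times depend linearly on a parameter $s$ in a compact box $S$ with nonempty interior. Let $Z\subset M$ be compact and $R\subset M$. Assume that
\begin{enumerate}
\item[(a)] for each $x\in Z$, the map $s\mapsto g_sx$ has rank two at some interior point of $S$;
\item[(b)] for each $x\in R$ and all $s^1,s^2,\ldots\in S$, we have $g_{s^n}\cdots g_{s^1}x\in Z$ for some $0\le n\le C\Lambda(x)$.
\end{enumerate}
Then $R$ is dispersible.
\end{lemma}

\begin{proof}
Let $s$ be uniform in $S$ and let $x\in Z$. By (a) and the inverse function theorem with parameters, for all $x'$ near $x$ the law of $g_sx'$ dominates a fixed positive multiple of area on a fixed disc. By compactness, there is $\beta>0$ with $d(g_sx)\le1-\beta$ for all $x\in Z$.

Let $w$ be the composition of $\lceil CL\rceil+1$ independent copies of $g_s$. By (b), the orbit of $x\in R\cap\Omega_L$ visits $Z$ before the last step. Condition on the parameters used up to the first visit. The next step gives $d\le1-\beta$, and later steps do not increase $d$. Convexity completes the proof.
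\end{proof}

\begin{lemma}\label{lem:dispersible}
The set $M$ is dispersible.
\end{lemma}

\begin{proof}
We cover $M$ by a compact set, a neighborhood of the walls and a punctured neighborhood of the center.

\emph{Step 1: compact sets.} Let
\begin{equation}\label{four}
g_s=\Phi_J^{s_4}\Phi_I^{s_3}\Phi_J^{s_2}\Phi_I^{s_1}.
\end{equation}
For $x\in M$, Lemma~\ref{lem:geometry} gives a point $s=(s_1,s_2,0,0)$ at which $\det(\partial_{s_3}g_sx,\partial_{s_4}g_sx)\ne0$. This determinant is analytic in $s\in\R^4$, so it is nonzero on a dense set. The family \eqref{four} thus satisfies (a) for every box and every compact $Z\subset M$. Taking $R=Z$, we see that compact subsets of $M$ are dispersible.

\emph{Step 2: the walls.} We use \eqref{four} with $s$ near $s^0=(0,0,0,1)$. Let
\[
\Sigma=\{0\}\times\big[0,\tfrac3{2J}\big],\qquad
R=(0,\eta)\times\big(0,\tfrac3{2J}\big],\qquad
\omega(x)=x_1\sin^2(J\pi x_2/2).
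\]
On the left edge the flow of $b_J$ is $\dot x_2=\sin(J\pi x_2)$. So $\Sigma$ is forward invariant, and $g_{s^0}=\Phi_J^1$ maps it into $\{x_2<\frac3{2J}\}$. The function $b_J\cdot\nabla\log\omega$ extends continuously to $\Sigma$, where it equals
\[
-J\pi\cos(J\pi x_2)+J\pi\big(1+\cos(J\pi x_2)\big)=J\pi .
\]
The ratios $(g_sx)_i/x_i$ extend to positive continuous functions of $s$ and $x\in\overline\Omega$, because $(b_k)_i/x_i$ is smooth. Hence $\omega(g_sx)/\omega(x)$ is continuous near $\{s^0\}\times\Sigma$, and equals $e^{J\pi}$ on that set. Also $(g_sx)_1/x_1=e^{-J\pi}$ at $s=s^0$, $x=0$. Therefore, if $\eta$ and the box $S$ around $s^0$ are small, all $s\in S$ and $x\in R$ satisfy
\[
(g_sx)_2\le\tfrac3{2J},\qquad\omega(g_sx)\ge e\,\omega(x),\qquad(g_sx)_1\le C_3x_1,
\]
and moreover $(g_sx)_1\le x_1$ when $x_2<\eta$.

Since $\omega\le1$, an orbit starting at $x\in R$ stays in $R$ for at most $\log(1/\omega(x))\le C\Lambda(x)$ steps. It can leave only by an increase of its first coordinate. Its last point before leaving thus lies in the compact set $Z=[\eta/C_3,\eta]\times[\eta,\frac3{2J}]\subset M$. By Lemma~\ref{lem:criterion}, $R$ is dispersible.

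The set $R$ contains all points of $\Omega$ near $(0,0)$ and near $(0,1/J)$. The open left edge is connected and contains no common zero of the fields, so the words act transitively on it. Every point of this edge therefore has a neighborhood whose intersection with $\Omega$ is dispersible. For odd $k$, the quarter turn $(x_1,x_2)\mapsto(1-x_2,x_1)$ preserves $H_k$ and commutes with $\Phi_k^s$. It also preserves $\Lambda$ and area, so the same holds at every point of $\Gamma$. By compactness, the part of $\Omega$ near $\Gamma$ is dispersible.

\emph{Step 3: the center.} Use the complex coordinate $z=\pi(x_1-\frac12)+i\pi(x_2-\frac12)$ and write $\Psi_k^\alpha=\Phi_k^{\alpha/(k\pi)}$. Expanding \eqref{oddfield}, we find along this flow
\[
\frac{dz}{d\alpha}=-iz+\frac{ik^2}{12}\big(3|z|^2z-\bar z^3\big)+O(|z|^5).
\]
Along a word, let $\alpha$ be the signed sum of the angles used so far, and let $\zeta=e^{i\alpha}z$. Then
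\begin{equation}\label{rotating}
\frac{d\zeta}{d\alpha}=\frac{ik^2}{12}\big(3|\zeta|^2\zeta-e^{4i\alpha}\bar\zeta^3\big)+O(|\zeta|^5),
\end{equation}
where $k$ is the active index. Consider
\[
g_s=\Psi_I^{-s_1}\Psi_J^{-s_2}\Psi_I^{s_2}\Psi_J^{s_1}.
\]
The angle runs through $[0,s_1]$ forward with index $J$ and backward with index $I$. It runs through $[s_1,s_1+s_2]$ forward with $I$ and backward with $J$. With $c_0=(J^2-I^2)/12>0$, equation \eqref{rotating} gives
\[
g_s(z)=z+ic_0\Big(\int_0^{s_1}-\int_{s_1}^{s_1+s_2}\Big)\big(3|z|^2z-e^{4i\alpha}\bar z^3\big)\,d\alpha+O(|z|^5).
\]
Writing $z=\rho e^{i(\phi-\pi/8)}$, we obtain
\begin{equation}\label{jet}
\begin{gathered}
\frac{g_s(z)}z=1+c_0\rho^2A(s,\phi)+O(\rho^4),\\
A(s,\phi)=3i(s_1-s_2)+\frac i4\big(1-2e^{4is_1}+e^{4i(s_1+s_2)}\big)e^{-4i\phi}.
\end{gathered}
\end{equation}
The $s$-derivatives of the remainder are also $O(\rho^4)$, since $g_s(z)$ is smooth in $(s,z)$. At $s^0=(\pi/8,\pi/8)$,
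\[
A(s^0,\phi)=\tfrac12e^{-4i\phi},\qquad
\partial_{s_1}A(s^0,0)=1+5i,\qquad\partial_{s_2}A(s^0,0)=1-3i .
\]
Choose $\phi_0\in(0,\pi/12]$ so that $\partial_{s_1}A(s^0,\phi)$ and $\partial_{s_2}A(s^0,\phi)$ are linearly independent over $\R$ for $|\phi|\le\phi_0$. Let $S$ be the box of half-width $\delta$ around $s^0$, and set
\[
R=\{0<\rho<\rho_0,\ |\phi|\le\phi_0\},\qquad Z=\{\rho_0\le\rho\le2\rho_0,\ |\phi|\le\phi_0\}.
\]
For small $\rho_0$, condition (a) holds at $s^0$. By \eqref{jet}, the polar coordinates $(\rho',\phi')$ of $g_s(z)$ satisfy
\[
(\rho')^{-2}=\rho^{-2}-c_0\cos4\phi+O(\delta+\rho^2),\qquad
\phi'=\phi-\frac{c_0}2\rho^2\big(\sin4\phi+O(\delta+\rho^2)\big).
\]
Take $\delta$ and $\rho_0$ small, depending on $\phi_0$. On $R$ we then have
\[
(\rho')^{-2}\le\rho^{-2}-c_0/4,\qquad\rho'\le2\rho,\qquad|\phi'-\phi|\le\phi_0/2,
\]
and $\phi$ moves toward zero when $|\phi|\ge\phi_0/2$. So $|\phi'|\le\phi_0$, and an orbit from $R$ stays in $R$ until it enters $Z$. This takes at most $4\rho^{-2}/c_0\le C\Lambda(x)$ steps. By Lemma~\ref{lem:criterion}, $R$ is dispersible. Finally, $\Psi_I^\alpha(z)=e^{-i\alpha}z+O(|z|^3)$, so finitely many preimages of $R$ under these maps cover a punctured neighborhood of $x_*$.
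\end{proof}

Combining this with the local inequality, we obtain a contraction whose strength does not depend on $L$.

\begin{lemma}\label{lem:gap}
There are $c,C>0$ with the following property. For every $L\ge1$ there is a random word $h$, with $|h|\le CL$, such that
\[
\|\E\,\bU_hF\|\le(1-c)\|F\|
\]
for all $F\in L^2(\Omega^2)$ of mean zero that vanish outside $\Omega_L\times\Omega_L$.
\end{lemma}

\begin{proof}
Let $\beta$ be the constant given by Lemma~\ref{lem:dispersible}. Fix $j$ with $(1-\beta)^j\le1/6$ and a compact $K\subset M$ with $j|\Omega\setminus K|\le1/6$. Let $w_1,\dots,w_j$ be independent words given by that lemma at the levels $L_1=L$, $L_{i+1}=CL_i$. By \eqref{depth}, we can choose $C$ so that $w_i(\Omega_{L_i})\subset\Omega_{L_{i+1}}$.

A law with $d\le1-\beta$ is the sum of a measure with density at most one and a measure of mass at most $1-\beta$. An independent random word preserves an upper bound on a density. By induction, for $x\in\Omega_L$, the law of $w_i\cdots w_1x$ is the sum of a measure with density at most $i$ and a measure of mass at most $(1-\beta)^i$. Thus $w=w_j\cdots w_1$ has length at most $CL$ and satisfies $\Prob(wx\notin K)\le1/3$. It follows that
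\begin{equation}\label{both}
\Prob(wx\in K,\ wy\in K)\ge\tfrac13,\qquad x,y\in\Omega_L .
\end{equation}

Let $g=\Phi_J^\tau\Phi_I^\sigma$ with $\sigma,\tau$ independent and uniform on $[0,1]$, and define $\mathcal E$ by \eqref{P}. Let $h$ be the identity, $w$ or $g$, each with probability $1/3$. Take $F$ as in the statement with $\|F\|=1$, and put $\Delta=1-\|\E\bU_hF\|^2$. If $h'$ is an independent copy of $h$, then
\[
\Delta=\tfrac12\E\|\bU_hF-\bU_{h'}F\|^2\ge\tfrac19\big(\E\|\bU_wF-F\|^2+\E\|\bU_gF-F\|^2\big).
\]
Since $\mathcal E(F)$ is the variance of $\bU_gF$, we have $\mathcal E(F)\le\E\|\bU_gF-F\|^2\le9\Delta$. By \eqref{both} and Lemma~\ref{lem:local} with $\varepsilon=1/12$,
\[
\tfrac13\le\E\|\bU_wF\|^2_{L^2(K\times K)}\le2\|F\|^2_{L^2(K\times K)}+18\Delta\le\tfrac16+C\Delta .
\]
The set $K$, and hence the last constant, does not depend on $L$. This bounds $\Delta$ from below, as required.
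\end{proof}

To iterate Lemma~\ref{lem:gap}, we remove after each step the part of the scalar that has left $\Omega_L$. That part is small in the mix-norm because it occupies a small area.

\begin{lemma}\label{lem:block}
For all large $L$ there is a random word $W_L$, with $|W_L|\le CL\log L$, such that for any fixed words $g$ and $g'$,
\[
\Prob\big(|U_{g'W_Lg}|_*>CL^{-1}\log^2L\big)\le CL^{-4}.
\]
The constants do not depend on $L$, $g$ or $g'$.
\end{lemma}

\begin{proof}
Let $B=\Omega\setminus\Omega_L$ and $p=\log L$, with $L$ so large that $|B|\le1/2$ and $p\ge2$. Let $p'$ be the conjugate exponent. Denote by $\Pi$ the orthogonal projection of $L^2(\Omega)$ onto the functions of mean zero that vanish on $B$. If $f$ has mean zero, then
\[
f-\Pi f=\mathbf 1_Bf-\frac{\mathbf 1_{\Omega_L}}{|\Omega_L|}\int_Bf\,dx .
\]
By \eqref{depth} and the choice of $p$, we have $|B|^{1-1/p}\le|B|^{1-2/p}\le C/L$. H\"older's inequality gives
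\begin{equation}\label{cut}
\|f-\Pi f\|_{L^{p'}}\le\frac CL\|f\|_{L^p},\qquad\|\Pi f\|_{L^p}\le\Big(1+\frac CL\Big)\|f\|_{L^p}.
\end{equation}

Let $h_1,\dots,h_n$ be independent copies of the word of Lemma~\ref{lem:gap}, where $n\le C\log L$ is chosen so that $(1-c)^n\le L^{-6}$. Define
\[
W_L=h_n\cdots h_1,\qquad T_0=\Pi,\qquad T_j=\Pi U_{h_j}T_{j-1}.
\]
For $f$ of mean zero, put $f_0=f$ and $f_j=U_{h_j}T_{j-1}f$. Then
\[
U_{W_L}f-T_nf=\sum_{j=0}^nU_{h_n\cdots h_{j+1}}(f_j-\Pi f_j).
\]
Words preserve all Lebesgue norms, and $(1+C/L)^n$ is bounded. So \eqref{cut} yields
\[
\|U_{W_L}f-T_nf\|_{L^{p'}}\le CL^{-1}(\log L)\|f\|_{L^p}.
\]
We use the embedding $\|f\|_{L^p}\le C\sqrt p\,\|f\|_{H^1}$, with $C$ independent of $p\ge2$ \cite{Trudinger}, and its dual $\|f\|_\X\le C\sqrt p\,\|f\|_{L^{p'}}$. They give
\begin{equation}\label{split}
|U_{g'W_Lg}|_*\le CL^{-1}\log^2L+|U_{g'}T_nU_g|_* .
\end{equation}

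The range of $\Pi\otimes\Pi$ consists of functions of mean zero that vanish outside $\Omega_L\times\Omega_L$. By independence,
\[
\E(T_n\otimes T_n)=\big((\Pi\otimes\Pi)\,\E\bU_h\big)^n(\Pi\otimes\Pi),
\]
and this operator has norm at most $L^{-6}$ by Lemma~\ref{lem:gap}. Since $\bU_g$ and $\bU_{g'}$ are unitary, Lemma~\ref{lem:HS} gives $\E|U_{g'}T_nU_g|_*^2\le L^{-6}\|\mathcal G\|^2$. By Chebyshev's inequality, the last term of \eqref{split} exceeds $L^{-1}$ with probability at most $CL^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The lower bound follows from Proposition~\ref{prop:lower}(ii) with $m=0$, applied to one smooth datum with $q_0(x_*)\ne0$.

For the upper bound, take independent words $W_{2^j}$, $j\ge j_0$, from Lemma~\ref{lem:block}. Divide $[0,\infty)$ into consecutive intervals $\mathcal T_j$, $j\ge j_0$, of length $C_4j2^j$, where $C_4$ is a large integer. On $\mathcal T_j$, run the word $W_{2^j}$ with amplitudes $\pm1$ and then set the control to zero. This defines a random switching control $\bu$.

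For a fixed $t\in\mathcal T_{j+1}$ we have $X_t=g'W_{2^j}g$, where the pair $(g,g')$ is independent of $W_{2^j}$. Conditioning on this pair, we obtain
\[
\Prob\big(\gamma_\bu(t)>Cj^22^{-j}\big)\le C2^{-4j}.
\]
The interval $\mathcal T_{j+1}$ contains at most $Cj2^j$ integers, and $cj2^j\le t\le Cj2^j$ on it. By the Borel--Cantelli lemma, almost surely $\gamma_\bu(t)\le Ct^{-1}\log^3t$ for all large integers $t$. Fix one such realization. Proposition~\ref{prop:lower}(i) extends the bound to all large real $t$, and $\gamma_\bu\le1$ covers the remaining times.
\end{proof}

\end{document}
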